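# Sharp Limits of Extrapolation in Markovian Linear Stochastic Approximation with Constant Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stochastic approximation (LSA) with a constant stepsize is biased under Markovian data. Huo, Chen and Xie showed that combining $m$ averaged runs makes this bias exponentially small in $m$. This suggests that $O(\log k)$ runs of length $k$ should give mean squared error $O(1/k)$. We prove that no rule for combining the runs, linear or nonlinear, achieves this in general, and we find the number of runs that is needed.

Suppose that the eigenvalues of the mean matrix lie within angle $\varphi\in(0,\pi/2)$ of the negative real axis. With stepsizes in a fixed interval of small positive numbers, the necessary and sufficient number of runs is of order
$$\log k\left(\frac{\log k}{\log\log k}\right)^{4\varphi/(\pi-2\varphi)}.$$
Above this threshold, a linear rule attains the Polyak–Ruppert variance. Below it, we determine the logarithm of the minimax loss of efficiency up to constants, provided the number of runs grows faster than $\log k$. The lower bound holds in dimension four.

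## 1 Introduction

This paper concerns the LSA recursion
$$\theta^{(\alpha)}_{t+1}=\theta^{(\alpha)}_t+\alpha\big(A(x_t)\theta^{(\alpha)}_t+b(x_t)\big),\qquad t\ge0,\tag{1.1}$$
in which $(x_t)$ is a Markov chain with stationary law $\pi$ and the stepsize $\alpha$ is fixed. Its purpose is to estimate the root $\theta^*$ of $\bar A\theta+\bar b=0$, where $\bar A=\mathbb E_\pi A$ and $\bar b=\mathbb E_\pi b$.

Huo, Chen and Xie [9] proved that the limiting bias of (1.1) is a convergent power series in $\alpha$. Richardson–Romberg (RR) extrapolation runs $m$ stepsizes on the same data and cancels $m-1$ terms of this series. In their experiments, six stepsizes reduce the error by three orders of magnitude. If such gains continued for large $m$, then $O(\log k)$ runs would give mean squared error (MSE) of order $1/k$, with every run forgetting its initial condition at a fixed geometric rate.

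We determine how far these gains continue. The answer depends on the angle $\varphi$ of a sector containing the spectrum of $-\bar A$, through
$$p=\frac{\pi}{\pi-2\varphi},\qquad \nu=\frac{\pi-2\varphi}{\pi+2\varphi},\qquad M(\mathcal A)=\sum_{i=1}^m\alpha_i^{-p}.\tag{1.2}$$
Here $\mathcal A=\{\alpha_1,\dots,\alpha_m\}$ is the set of stepsizes. For stepsizes in a fixed interval, $M=M(\mathcal A)$ is of order $m$.

**A lower bound for all rules.** Let the estimator be any function of the $m$ tail averages. For each $s\in[\log M,M]$ and large $k$, its worst-case MSE is at least
$$c\min\big\{e^s/k,\ \exp(-CM^\nu s^{1-\nu})\big\}.$$
Thus an estimator that nearly preserves the variance can reduce the bias only at a stretched-exponential rate in $m$.

**Matching weights.** Some linear rule has MSE at most $Ce^s\big(1/k+\exp(-cM^\nu s^{1-\nu})\big)$. It cancels only about $M^\nu s^{1-\nu}$ terms of the bias series and uses its remaining freedom to control the noise. No condition on the spacing of the stepsizes is needed.

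**The number of runs.** Together, these bounds give the threshold in the abstract. For $\varphi=\pi/4$ and a fixed interval of small stepsizes, they read as follows.

| Number of runs | Minimax MSE |
|---|---|
| $O(\log k)$ | at least $k^{-1+c}$ for some $c>0$ |
| $\log^2k$ | $k^{-1}\exp\big(\Theta(\sqrt{\log k})\big)$ |
| $C\log^3k/(\log\log k)^2$, with $C$ large | $O(1/k)$ |

**Why the angle matters.** Regard the stepsize as a complex variable. The bias is analytic in a disc around zero. The recursion, however, is stable only in a region with a corner of opening $\pi-2\varphi$ at zero. The exponent $\nu$ is the ratio of the interior and exterior angles of this corner.

**Paper Organization:** Section 2 discusses earlier work and Section 3 defines the minimax problem. Section 4 states the results, Section 5 outlines the arguments, and Section 6 concludes. The appendix contains complete proofs.

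## 2 Related Work

### 2.1 Constant Stepsizes and Extrapolation

Bias expansions and extrapolation are developed in [6] for stochastic gradient descent, in [9] for Markovian LSA, and in [2] for nonlinear Markovian recursions. Two runs attain the optimal leading covariance when the stepsizes shrink with the horizon [11, 15]. For fixed stepsizes and a fixed order of extrapolation, the limit theorem of [18] is centered at a point that is generally different from $\theta^*$.

The closest work on growing $m$ is [10]. It bounds the variance of RR extrapolation uniformly in $m$ for geometrically decaying stepsizes, the smallest of which is then exponentially small. For equidistant stepsizes its bound is of order $(Cm)^{2m}$. These are upper bounds for one choice of weights. We give a lower bound for every rule, and different weights that match it.

### 2.2 Lower Bounds for Markovian LSA

A bias of order $\alpha$ for a single run is exhibited in [4]. Local minimax bounds for estimators that see all the data are proved in [12]. Neither result limits what can be recovered from several averaged runs, and we know of no earlier result that does.

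### 2.3 Stable Extrapolation and Optimal Recovery

The conflict between exponential accuracy and stability is familiar from the approximation of analytic functions, as is oversampling as a remedy [1, 5, 13]. In the deterministic results of that literature, each sample may be perturbed separately. Here the runs share their data, so the noise is itself analytic in the stepsize. This produces the dependence on $\varphi$.

Our passage from linear to arbitrary rules follows the two-point principle of Donoho [7]. A related duality for analytic continuation appears in [8]. We also use the Poisson equation method [3] and a moment bound from [9] that builds on [16].

## 3 Set-up and Assumptions

### 3.1 Problem Set-up

Run (1.1) from $\theta_0=0$ with $m$ distinct stepsizes on one data stream, and form
$$\bar\theta^{(\alpha)}_k=\frac1k\sum_{t=k}^{2k-1}\theta_t^{(\alpha)}.$$
An *extrapolation rule* is any measurable function $\hat\theta$ of $(\bar\theta_k^{(\alpha_i)})_{i\le m}$. It may depend on $k$, on $\mathcal A$ and on the class $\mathcal C$ defined below. The minimax risk is
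$$\mathcal R_k(\mathcal A)=\inf_{\hat\theta}\ \sup_{(P,A,b)\in\mathcal C}\mathbb E\|\hat\theta-\theta^*\|^2,$$
where $P$ is the transition kernel of the data.

Our benchmark is
$$Z_k=-\frac1k\sum_{t=k}^{2k-1}\bar A^{-1}\varepsilon(x_t),\qquad \varepsilon(x)=A(x)\theta^*+b(x).$$
The limit $\Sigma^*$ of $k\operatorname{Var}(Z_k)$ is the Polyak–Ruppert covariance.

### 3.2 Assumptions

Fix $d\ge4$, $\varphi\in(0,\pi/2)$, $0<\mu\le\frac14\cos^2\varphi$, $\rho\in(0,1)$ and $C_{\rm mix}\ge1$. The class $\mathcal C$ consists of all instances in $\mathbb R^d$ with the following properties.

**Assumption 1.** The state space is Borel, $x_0\sim\pi$, and $\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le C_{\rm mix}\rho^t$ for all $t$.

**Assumption 2.** $\|A(x)\|\le1$ and $\|b(x)\|\le1$ for all $x$.

**Assumption 3.** Every eigenvalue $\lambda$ of $-\bar A$ satisfies $\operatorname{Re}\lambda\ge\mu$ and $|\arg\lambda|\le\varphi$.

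These are the assumptions of [9] with their constants made explicit. Every Hurwitz matrix satisfies Assumption 3 for some $\varphi$ and $\mu$. The assumptions imply $\|\bar A^{-1}\|\le\mu^{-d}$, and $k\,\mathbb E\|Z_k\|^2\to\operatorname{Tr}\Sigma^*$ uniformly over $\mathcal C$.

### 3.3 Notations

Positive constants $c,C,C_0,\dots$ depend only on $(d,\varphi,\mu,\rho,C_{\rm mix})$. Unnumbered constants may change between occurrences. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and
$$L_hF=\sum_{i=1}^mh_iF(\alpha_i),\qquad \psi=\frac\pi2-\varphi,\qquad q=\frac{\pi}{\pi+2\varphi}.$$
Then $p>1$, $\frac12<q<1$, $\nu=q/p$ and $p\psi=q(\pi-\psi)=\pi/2$. Complex powers use the principal branch.

## 4 Main Results

### 4.1 Lower Bound for Arbitrary Rules

**Theorem 4.1.** *Let $\mathcal A\subset(0,1]$ be finite and let $M\ge\max\{3,M(\mathcal A)\}$. If $k\ge CM^6$ and $\log M\le s\le M$, then*
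$$\mathcal R_k(\mathcal A)\ge c\min\Big\{\frac{e^s}{k},\ \exp\big(-CM^\nu s^{1-\nu}\big)\Big\}.$$

The averages are observed exactly, and the stepsizes may be arbitrarily close together. The bound covers rational extrapolation and weights chosen after seeing the averages. It does not conflict with the fixed-$m$ results of [9]. It limits how their constants can depend on $m$.

### 4.2 A Matching Linear Rule

**Theorem 4.2.** *There is a constant $\alpha_0\in(0,\frac12)$ with the following property. Let $\mathcal A\subset[\alpha,\alpha_0]$, $M=M(\mathcal A)$ and $C\le s\le\alpha^{2p^2/(p-1)}M$. There are weights $h\in\mathbb R^m$ such that, for every instance in $\mathcal C$ and every $k\ge M^4$,*
$$\mathbb E\Big\|\sum_ih_i\bar\theta_k^{(\alpha_i)}-\theta^*-Z_k\Big\|^2\le C\Big(\frac sM\Big)^{\frac1{2p}}e^{s}\Big(\frac1k+\exp\big(-cM^\nu s^{1-\nu}\big)\Big).$$

The weights do not depend on the instance or on $k$. Because of the factor $(s/M)^{1/(2p)}$, taking $s$ to be a small multiple of $\log M$ costs no variance asymptotically.

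### 4.3 The Number of Stepsizes

For a sequence of stepsize sets $\mathcal A_k$, put $M_k=\max\{M(\mathcal A_k),\log k\}$ and
$$M_k^*=\log k\Big(\frac{\log k}{\log\log k}\Big)^{\frac{4\varphi}{\pi-2\varphi}},\qquad s_k=\log k\Big(\frac{\log k}{M_k}\Big)^{\frac{\pi-2\varphi}{4\varphi}}.$$

**Corollary 4.3.** *There are constants $c_*,C_*$ such that the following hold for each fixed $\alpha\in(0,\alpha_0)$ as $k\to\infty$.*

1. *If $\mathcal A_k\subset(0,1]$ and $M_k\le c_*M_k^*$, then $\log\big(k\mathcal R_k(\mathcal A_k)\big)\ge cs_k\to\infty$.*
2. *If, in addition, $\mathcal A_k\subset[\alpha,\alpha_0]$ and $M_k/\log k\to\infty$, then $\log\big(k\mathcal R_k(\mathcal A_k)\big)\asymp s_k$.*
3. *If $\mathcal A_k\subset[\alpha,\alpha_0]$ and $M_k\ge C_*M_k^*$, then some linear rule satisfies $k\,\mathbb E\|\hat\theta-\theta^*\|^2\to\operatorname{Tr}\Sigma^*$ uniformly over $\mathcal C$.*

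In particular, for stepsizes in $[\alpha,2\alpha]$ with $2\alpha\le\alpha_0$, the number of runs needed for MSE $O(1/k)$ is of order $\alpha^pM_k^*$.

### 4.4 Implications for TD Learning

Consider on-policy TD(0) with discount $\gamma\in(0,1)$, state kernel $P^{\mathcal S}$, and features $\phi_1,\dots,\phi_d$ that are linearly independent in $L^2$ of the stationary law. Let $v$ be a complex unit eigenvector of $-\bar A$ and put $V=\sum_jv_j\phi_j$. The corresponding eigenvalue is
$$\|V\|^2-\gamma\langle P^{\mathcal S}V,V\rangle.$$
Since $P^{\mathcal S}$ is a contraction, Assumption 3 holds with $\varphi=\arcsin\gamma$ and some $\mu>0$. Under Assumptions 1 and 2, Corollary 4.3 shows that
$$O\big((\log k)^{\pi/\arccos\gamma-1}\big)$$
runs with stepsizes bounded away from zero attain the Polyak–Ruppert variance. Our hard instances are not TD instances, so we do not claim that this exponent is optimal for TD(0).

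## 5 Proof Outline

### 5.1 A Pilot Result

From now on, $\lambda=\mu(1+\mathrm i\tan\varphi)$. For $h\in\mathbb R^m$ and $j\ge1$, define
$$\kappa_l(h)=\sum_ih_i\alpha_i(1-\lambda\alpha_i)^l,\qquad\|h\|_*^2=\sum_{l\ge0}|\kappa_l(h)|^2,\qquad g_j(z)=z(1-\mu z)^{j-1}.$$
The stepsizes are distinct, so $\|\cdot\|_*$ is an inner-product norm on $\mathbb R^m$. In our hard instances it measures the noise in the linear rule $h$, and the bias is a combination of the $g_j$.

**Proposition 5.1.** *There is a constant $C_0\ge1$ with the following property. Let $\mathcal A,M,s$ be as in Theorem 4.1 and put $\eta=\exp(-C_0M^\nu s^{1-\nu})$. No $h\in\mathbb R^m$ satisfies all of*
$$\|h\|_*\le e^s,\qquad|1-L_h1|\le\eta,\qquad|L_hg_j|\le\eta(2/\rho)^j\quad(j\ge1).\tag{5.1}$$

The proof studies the rational function
$$R_h(z)=\sum_i\frac{h_i\alpha_i}{\alpha_i-z}.$$
The three conditions say that $R_h$ is controlled outside a lens with a vertex at zero, close to one at zero, and very small near infinity. The three circles theorem shows that these properties are incompatible.

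### 5.2 Proof Outline of Theorem 4.1

By duality, Proposition 5.1 gives a function $f$ with $f(0)=1$ that is small compared with the noise in every linear combination of the runs. We construct two instances whose targets differ by $\Delta$ and whose limiting means differ by $\Delta f(\alpha)$.

With probability at least $3/4$, one small translation of the additive noise reproduces the difference between the instances exactly, in all $m$ averages at once. No rule can then reliably distinguish the instances.

### 5.3 Proof Outline of Theorem 4.2

For complex stepsizes $z$ in a convex region $\Omega$ with a corner at zero, we write the error as $Z_k$ plus an analytic bias plus a remainder. After a modification that leaves its values at the stepsizes unchanged, the remainder has size $O(|z|^{1/4}k^{-1/2})$.

We then show that a polynomial of degree at most $cM^\nu s^{1-\nu}$ is controlled at zero if it agrees with such a remainder at the stepsizes. The Hahn–Banach theorem turns this inequality into weights.

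## 6 Conclusion

High-order extrapolation can remove Markovian bias at no asymptotic cost in variance, with stepsizes bounded away from zero. The number of runs this requires is determined by the spectral angle, and nonlinear rules cannot reduce its order.

The lower bound concerns rules that see only the tail averages, and its data chain is not reversible. The upper bound assumes exact arithmetic, and we have not optimized $\alpha_0$. We leave open whether the same threshold holds within TD(0), and how it changes in finite precision.

## References

[1] B. Adcock, R. Platte, A. Shadrin. Optimal sampling rates for approximating analytic functions from pointwise samples. arXiv:1610.04769.

[2] S. Allmeier, N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285.

[3] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

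[4] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*, 2020.

[5] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601.

[6] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

[7] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[8] Y. Grabovsky, N. Hovsepyan. Optimal error estimates for analytic continuation in the upper half-plane. arXiv:1812.05715.

[9] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.

[10] D. Huo, Y. Chen, Q. Xie. Effectiveness of constant stepsize in Markovian LSA and statistical inference. arXiv:2312.10894.

[11] I. Levin, A. Naumov, S. Samsonov. High-order error bounds for Markovian LSA with Richardson–Romberg extrapolation. arXiv:2508.05570.

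[12] W. Mou, A. Pananjady, M. Wainwright, P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. 2021.

[13] R. Platte, L. Trefethen, A. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review* 53, 2011.

[14] Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

[15] M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106.

[16] R. Srikant, L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.

[17] C. Van Loan. The sensitivity of the matrix exponential. *SIAM J. Numer. Anal.* 14, 1977.

[18] M. Zeng, Y. Zhang, X. Shao. Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling. arXiv:2608.10896.

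## Appendix A: Proofs

We use two facts throughout. First, $m\le\sum_i1/\alpha_i\le M$. Second, let $F$ be a bounded function of the data up to time $t$, and let $G$ be a bounded function of the data from time $t+n$ on. Assumption 1 gives
$$|\operatorname{Cov}(F,G)|\le C\rho^n\|F\|_\infty\|G\|_\infty.\tag{A.1}$$

### A.1 Proof of Proposition 5.1

Put $\delta=\mu/(4M)$ and $\omega_i=1-\lambda\alpha_i$. Since $|\lambda|^2\le\mu/4$,
$$1-|\omega_i|\ge\mu\alpha_i/2\ge2\delta.$$
For $e\in\{0,\delta\}$, define the lens
$$\Lambda_e=\{z:\ |1-\lambda z|\le1-e,\ |1-\bar\lambda z|\le1-e\}.$$
The stepsizes lie in the interior of $\Lambda_\delta$. On $\Lambda_\delta$ we have $\delta\le|z|\le C$. Averaging the two constraints also gives $|1-\mu z|\le1-\delta$ there.

**Lemma A.1.** *For every $h\in\mathbb R^m$:*

*(a) $|\kappa_l(h)|\le C\sqrt M(1-\delta)^l\|h\|_*$ for all $l\ge0$.*

*(b) $|R_h(z)|\le C\sqrt M\|h\|_*$ outside the interior of $\Lambda_\delta$.*

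*(c) If $F$ is analytic near $\Lambda_\delta$ with values in a Hilbert space, then*
$$\|L_hF\|\le CM^{3/2}\|h\|_*\sup_{\Lambda_\delta}\|F\|.$$

*Proof.* The function
$$K_h(\omega)=\sum_l\kappa_l(h)\omega^l=\sum_i\frac{h_i\alpha_i}{1-\omega_i\omega}$$
has norm $\|h\|_*$ in the Hardy space $H^2$ of the disc. It lies in the span of the orthonormal Takenaka–Malmquist functions
$$\mathsf e_j(\omega)=\frac{\sqrt{1-|\omega_j|^2}}{1-\omega_j\omega}\prod_{i<j}\frac{\omega-\bar\omega_i}{1-\omega_i\omega},\qquad1\le j\le m.$$
For $|\omega|\le(1-\delta)^{-1}$ we have $|1-\omega_i\omega|\ge(1-|\omega_i|)/2$. Hence
$$\Big|\frac{\omega-\bar\omega_i}{1-\omega_i\omega}\Big|^2=1+\frac{(|\omega|^2-1)(1-|\omega_i|^2)}{|1-\omega_i\omega|^2}\le1+\frac{C\delta}{\alpha_i}.$$
As $\sum_i\delta/\alpha_i\le1$, it follows that $|\mathsf e_j(\omega)|^2\le C/\alpha_j$. Cauchy–Schwarz gives $|K_h(\omega)|\le C\sqrt M\|h\|_*$ on this disc, and Cauchy's estimate gives (a).

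With $\omega=1-\lambda z$, we have $R_h(z)=\lambda\omega^{-1}K_h(\omega^{-1})$. This proves (b) where $|1-\lambda z|\ge1-\delta$. The remaining case follows from $R_h(\bar z)=\overline{R_h(z)}$.

Finally, the residue theorem gives
$$L_hF=-\frac1{2\pi\mathrm i}\oint_{\partial\Lambda_\delta}F(z)R_h(z)\frac{dz}z.$$
The contour has bounded length and $|z|\ge\delta$ on it, so (c) follows from (b). ∎

Suppose now that $h$ satisfies (5.1). The constants below do not depend on $C_0$.

**Step 1: From the lens to a sector.** The vertices of $\Lambda_0$ are $0$ and $z_*=2\mu/|\lambda|^2\ge8$. The map $T=z/(z_*-z)$ sends its interior onto $S=\{|\arg T|<\psi\}$ and sends $\infty$ to $-1$. The images $T_i>0$ of the stepsizes satisfy $\sum_iT_i^{-p}\le CM$.

Write $R(T)=R_h(z)$ and
$$B(T)=\prod_i\frac{T_i^p-T^p}{T_i^p+T^p},\qquad T\in\bar S.$$
The function $B$ has modulus one on $\partial S$ and at infinity, and it cancels the poles of $R$. Lemma A.1(b), the inequality $s\ge\log M$ and the maximum principle give
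$$|R|\le e^{Cs}\ \text{ outside }S,\qquad|RB|\le e^{Cs}\ \text{ in }S.\tag{A.2}$$
Also $R(0)=L_h1\ge1/2$. If $|1-\mu z|\ge4/\rho$, then
$$|R_h(z)|=\Big|\mu\sum_{j\ge1}(1-\mu z)^{-j}L_hg_j\Big|\le\eta.$$
Thus $|R|\le\eta$ on a fixed neighborhood of $T=-1$.

**Step 2: A domain that contains the vertex.** Put $r=(s/M)^{1/p}\le1$ and
$$\chi(T)=(r-T)^q-r^q/2,\qquad U=\{T\in\mathbb C\setminus[r,\infty):\operatorname{Re}\chi(T)>0\}.$$
Since $\frac12<q<1$, the map $\chi$ sends $U$ conformally onto the right half-plane. The domain $U$ contains $0$ and $-1$, and $|T-r|\ge r/4$ on it. We claim that
$$U\cap S\subset\{|T|\le C_1r\}.\tag{A.3}$$

By scaling, it suffices to take $r=1$. For large $T\in S\setminus[1,\infty)$,
$$\pi-\psi-C/|T|\le|\arg(1-T)|\le\pi.$$
Since $q(\pi-\psi)=\pi/2$, we get $\operatorname{Re}(1-T)^q\le C|T|^{q-1}$. This is less than $1/2$ for large $|T|$, which proves (A.3).

**Step 3: Removing the poles.** Call an index $i$ *small* if $T_i\le2C_1r$, and set
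$$Q(T)=\prod_{i\text{ small}}\frac{1-T/T_i}{1-T/r}.$$
Then $Q(0)=1$, and $RQ$ is analytic in $U$ by (A.3). Since $|T-r|\ge r/4$, each factor of $Q$ has modulus at most $Cr/T_i$ on $U$. Using $y\le e^{y^p}$, we obtain
$$|Q|\le\prod_{i\text{ small}}\frac{Cr}{T_i}\le\exp\Big(Cr^p\sum_iT_i^{-p}\Big)\le e^{Cs}\quad\text{on }U.\tag{A.4}$$

Next we bound $Q/B$ on $U\cap S$. Write $x=T/T_i$. For a small index, the corresponding factor has modulus
$$\frac r{|r-T|}\Big|\frac{(1-x)(1+x^p)}{1-x^p}\Big|\le C(1+|x|)\le\frac{Cr}{T_i}.$$
The first inequality holds because the fraction in $x$ is continuous on $\bar S$, its singularity at $1$ being removable, and grows linearly at infinity. For any other index, $|x|\le1/2$ and the factor has modulus at most $\exp(4|x|^p)$.

As in (A.4), the product is at most $e^{Cs}$. With (A.2) and (A.4), this gives $|RQ|\le e^{Cs}$ throughout $U$.

**Step 4: Three circles.** Let $\chi_1=\chi(-1)\in[\frac12,2]$. The map $W=(\chi_1-\chi)/(\chi_1+\chi)$ sends $U$ onto the unit disc and sends $-1$ to $0$. Since $\chi(0)=r^q/2$,
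$$0<W(0)\le e^{-r^q/2}.$$

The inverse map is
$$T=r-\Big(\chi_1\frac{1-W}{1+W}+\frac{r^q}2\Big)^{1/q}.$$
It satisfies $|T+1|\le C|W|$ for $|W|\le1/2$, uniformly in $r\le1$. Step 1 and (A.4) therefore give $|RQ|\le e^{Cs}\eta$ on a fixed disc $|W|\le c$.

Hadamard's three circles theorem and the identity $r^q=(s/M)^\nu$ now yield
$$\tfrac12\le|R(0)Q(0)|\le e^{Cs}\eta^{cr^q}=e^{(C-cC_0)s}.$$
As $s\ge1$, this is a contradiction when $C_0$ is large. ∎

### A.2 Proof of Theorem 4.1

#### Step 1: A function hidden by the noise

**Lemma A.2.** *There is a function $f=1+\sum_{j\ge1}f_jg_j$, with real coefficients $|f_j|\le\eta^{-1}(\rho/2)^j$, such that $|L_hf|\le e^{-s}\|h\|_*$ for all $h\in\mathbb R^m$.*

*Proof.* Let $h^\circ$ minimize the strictly convex quadratic
$$J(h)=e^{-2s}\|h\|_*^2+\eta^{-2}\Big[(1-L_h1)^2+\sum_{j\ge1}(\rho/2)^{2j}(L_hg_j)^2\Big].$$
Proposition 5.1 gives $J^\circ:=J(h^\circ)\ge1$. Define
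$$F=\eta^{-2}\Big[(1-L_{h^\circ}1)-\sum_{j\ge1}(\rho/2)^{2j}(L_{h^\circ}g_j)\,g_j\Big].$$
The first-order condition reads $L_hF=e^{-2s}\langle h^\circ,h\rangle_*$ for all $h$. Taking $h=h^\circ$ and rearranging gives $F(0)=J^\circ$.

Each term of $J(h^\circ)$ is at most $J^\circ$. Hence $|L_hF|\le e^{-s}\sqrt{J^\circ}\|h\|_*$, and the coefficient of $g_j$ in $F$ has modulus at most $\eta^{-1}(\rho/2)^j\sqrt{J^\circ}$. Take $f=F/J^\circ$. ∎

#### Step 2: The two instances

The data $x_t=(v_t,\sigma_t,\zeta_t)$ consist of three independent stationary processes.

- The sequence $v_t=(v_t(0),v_t(1),\dots)$ has independent uniform signs as entries. With probability $\rho$, the next state is obtained by shifting it to the right and inserting a fresh sign at position $0$. Otherwise the whole sequence is resampled.
- The $\sigma_t$ are independent uniform signs.
- The $\zeta_t\in\mathbb C$ are independent. Their real and imaginary parts are independent with density $\mathsf p(x)=4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$.

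The chain regenerates from $\pi$ with probability $1-\rho$ at each step, so Assumption 1 holds.

For a small constant $c_0\le1/2$, chosen in Step 5, put
$$\Delta=c_0\min\{e^sk^{-1/2},\ \eta M^{-4}\},\qquad a(v)=2\sum_{j\ge1}f_j\rho^{-j}v(j).$$
Then $|a|\le2/\eta$ and $|\Delta a|\le1$.

Write $\theta=(u,y,w)\in\mathbb C\times\mathbb R\times\mathbb R=\mathbb R^4$. Instance $\iota\in\{0,1\}$ has the following recursion at stepsize $z$:
$$\begin{aligned}
u_{t+1}&=(1-\lambda z)u_t+z\zeta_t,\\
y_{t+1}&=(1-\mu z)y_t+z\,v_t(0)/2,\\
w_{t+1}&=(1-\mu z)w_t+\mu z\big[\sigma_t\operatorname{Re}u_t+\iota\Delta\big(1+a(v_t)y_t\big)\big].
\end{aligned}$$
Here $\|A(x)\|\le|\lambda|+\sqrt2\mu\le1$ and $\|b(x)\|\le1$. The eigenvalues of $-\bar A$ are $\lambda,\bar\lambda,\mu,\mu$, and the target is $(0,0,\iota\Delta)$. If $d>4$, add coordinates with $A=-\mu$ and $b=0$. Both instances then belong to $\mathcal C$.

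For an input sequence $(I_t)$, let $\mathsf S_z[I]$ be the tail average of the solution of
$$w_{t+1}=(1-\mu z)w_t+\mu zI_t,\qquad w_0=0.$$
For $z\in\Lambda_\delta$ we have $\|w_t\|\le\mu|z|\delta^{-1}\sup_{n<t}\|I_n\|$. Summing the recursion gives
$$\Big\|\mathsf S_z[I]-\frac1k\sum_{t=k}^{2k-1}I_t\Big\|=\frac{\|w_{2k}-w_k\|}{k\mu|z|}\le\frac{CM}k\sup_{t<2k}\|I_t\|.\tag{A.5}$$

Let $\zeta=(\zeta_0,\dots,\zeta_{2k-1})$, and let a dot denote the bilinear pairing on $\mathbb C^{2k}$. Then
$$u_t=\zeta\cdot\mathbf u_t(z),\qquad \mathbf u_t(z)_n=z(1-\lambda z)^{t-1-n}\mathbf 1\{n<t\},$$
and
$$y_t=\frac12\sum_{l=1}^tg_l(z)v_{t-l}(0).$$
Define the random polynomials
$$X(z)=\mathsf S_z[\sigma_t\mathbf u_t(z)],\qquad D(z)=\mathsf S_z[1+a(v_t)y_t].$$
Neither depends on $\zeta$. For real $z$, the tail average of the last coordinate is
$$\bar w^{(z)}=\operatorname{Re}\big(\zeta\cdot X(z)\big)+\iota\Delta D(z).\tag{A.6}$$

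#### Step 3: The difference between the instances is small

Fix an orthonormal basis $h^1,\dots,h^m$ of $(\mathbb R^m,\|\cdot\|_*)$.

For $1\le l\le t$, the definition of the chain gives $\mathbb E[v_t(j)v_{t-l}(0)]=\rho^j\mathbf 1\{j=l\}$. Hence
$$\mathbb E[1+a(v_t)y_t]=1+\sum_{j\le t}f_jg_j(z).$$
For $t\ge k$ and $z\in\Lambda_\delta$, this differs from $f(z)$ by at most $C\eta^{-1}2^{-k}$.

By (A.1), the tail average of $a(v_t)v_{t-l}(0)\mathbf 1\{l\le t\}$ has variance at most $C\eta^{-2}l/k$. On $\Lambda_\delta$ we also have $|y_t|\le CM$ and $\sum_l\sqrt l\,|g_l(z)|\le CM^{3/2}$. Minkowski's inequality and (A.5) therefore give
$$\sup_{z\in\Lambda_\delta}\|D(z)-f(z)\|_{L^2}\le C\eta^{-1}\Big(\frac{M^{3/2}}{\sqrt k}+\frac{M^2}k+2^{-k}\Big)\le\frac{CM^{3/2}}{\eta\sqrt k}.$$

Apply Lemma A.1(c) in the Hilbert space $L^2$:
$$\mathbb E\sup_{\|h\|_*=1}|L_h(D-f)|^2=\sum_j\mathbb E|L_{h^j}(D-f)|^2\le\frac{CM^7}{\eta^2k}.$$
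Now use Markov's inequality, Lemma A.2 and the definition of $\Delta$. With probability at least $7/8$,
$$\Delta|L_hD|\le C_2c_0k^{-1/2}\|h\|_*\quad\text{for all }h\in\mathbb R^m,\tag{A.7}$$
where $C_2$ does not depend on $c_0$.

#### Step 4: The noise covers every direction

The observed averages of $u$ are $\zeta\cdot\bar{\mathbf u}(\alpha_i)$, where $\bar{\mathbf u}$ is the tail average of $\mathbf u_t$. Let $\mathsf P$ be the orthogonal projection onto the complex span of the vectors $\bar{\mathbf u}(\alpha_i)$. It is deterministic and has rank at most $m$. We claim that, with probability at least $7/8$,
$$\|(I-\mathsf P)L_hX\|\ge\tfrac12k^{-1/2}\|h\|_*\quad\text{for all }h\in\mathbb R^m.\tag{A.8}$$

Put
$$Y(h)=k^{-1/2}\sum_{t=k}^{2k-1}\sigma_tL_h\mathbf u_t.$$
The entries of $L_h\mathbf u_t$ are $\kappa_{t-1-n}(h)\mathbf 1\{n<t\}$. Since $\|\mathbf u_t(z)\|\le C\sqrt M$ on $\Lambda_\delta$, (A.5) and Lemma A.1(c) give
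$$\|\sqrt k\,L_hX-Y(h)\|\le CM^3k^{-1/2}\|h\|_*.\tag{A.9}$$

Consider the Gram matrix $\mathsf G_{jj'}=\operatorname{Re}\langle Y(h^j),Y(h^{j'})\rangle$. By Lemma A.1(a),
$$\big|\mathbb E\mathsf G_{jj'}-\mathbf 1\{j=j'\}\big|\le CM^2(1-\delta)^{2k}\le CM^3/k.$$
The same lemma and Cauchy–Schwarz give
$$|\langle L_{h^j}\mathbf u_t,L_{h^{j'}}\mathbf u_{t'}\rangle|\le CM(1-\delta)^{|t-t'|}.$$
The products $\sigma_t\sigma_{t'}$ with $t<t'$ are orthonormal, so $\operatorname{Var}\mathsf G_{jj'}\le CM^3/k$. Summing over the $m^2$ entries gives
$$\mathbb E\|\mathsf G-I\|_F^2\le CM^5/k.\tag{A.10}$$

For any deterministic unit vector $e\in\mathbb C^{2k}$, Young's convolution inequality gives
$$\mathbb E|\langle Y(h^j),e\rangle|^2=\frac1k\sum_t|\langle L_{h^j}\mathbf u_t,e\rangle|^2\le\frac1k\Big(\sum_l|\kappa_l(h^j)|\Big)^2\le\frac{CM^3}k.$$
Sum this over $j$ and over an orthonormal basis of the range of $\mathsf P$:
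$$\mathbb E\sup_{\|h\|_*=1}\|\mathsf PY(h)\|^2\le CM^5/k.\tag{A.11}$$
If $k\ge CM^6$ with $C$ large, then (A.9)–(A.11) and Markov's inequality prove (A.8).

#### Step 5: Translating the noise

Condition on a realization of $(v_t,\sigma_t)_t$ for which (A.7) and (A.8) hold. Such realizations have probability at least $3/4$. Consider the compact convex set
$$\Big\{\big(\operatorname{Re}(\xi\cdot X(\alpha_i))\big)_{i\le m}:\ \xi\in\mathbb C^{2k},\ \|\xi\|\le2C_2c_0,\ \xi\cdot\bar{\mathbf u}(\alpha_i)=0\text{ for all }i\Big\}.$$
Its support function is $h\mapsto2C_2c_0\|(I-\mathsf P)L_hX\|$. By (A.7) and (A.8), it contains the vector $(\Delta D(\alpha_i))_{i\le m}$. Let $\xi$ be a corresponding translation.

By (A.6), instance $1$ with noise $\zeta$ and instance $0$ with noise $\zeta+\xi$ produce the same averages. This holds for every coordinate and every stepsize.

The function $\sqrt{\mathsf p}$, extended by zero, is absolutely continuous, and its derivative has $L^2(\mathbb R)$ norm $2\pi$. Thus
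$$\|\sqrt{\mathsf p(\cdot-x)}-\sqrt{\mathsf p}\|_{L^2(\mathbb R)}\le2\pi|x|.$$
Squared Hellinger distance is subadditive over products. The laws of $\zeta$ and $\zeta+\xi$ are therefore within total variation distance $2\pi\|\xi\|\le4\pi C_2c_0$. Choose $c_0$ so that this is at most $1/4$.

After removing the conditioning, the laws of the observations under the two instances are within total variation distance $1/2$. Since $x^2+(x-\Delta)^2\ge\Delta^2/2$ for every $x$, each rule has MSE at least $\Delta^2/8$ on one of them. Finally,
$$M^{-4}\ge e^{-4s}\ge\exp(-4M^\nu s^{1-\nu}),$$
so the definition of $\Delta$ gives the theorem. ∎

### A.3 Proof of Theorem 4.2

We use two published results.

**Moment bound** ([9, Proposition 6.1]). Let Assumptions 1 and 2 hold and let $\bar A$ be Hurwitz. Let $\gamma_{\max}$ be the largest eigenvalue of the solution $\Gamma$ of $\bar A^\top\Gamma+\Gamma\bar A=-I$. Let $\tau_\alpha$ be the $\alpha$-mixing time of $(A,b)$ defined in [9], which satisfies $1\le\tau_\alpha\le C\log(1/\alpha)$ for $\alpha\le1/2$. If $\alpha\tau_\alpha\gamma_{\max}<1/1900$, $\theta_0=0$ and $t\ge\tau_\alpha$, then
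$$\mathbb E\|\theta_t-\theta^*\|^2\le C\|\bar A^{-1}\|^2\Big[\gamma_{\max}\Big(1-\frac{0.9\alpha}{\gamma_{\max}}\Big)^t+\gamma_{\max}^2\alpha\tau_\alpha\Big].\tag{A.12}$$
We have simplified the constants using $\Gamma\succeq I/2$, which is also shown in [9].

**Conformal maps at a corner** ([14, Theorem 3.9]). Let $\Phi$ map a Jordan domain conformally onto the disc. Suppose that near a boundary point $z_0$, the boundary consists of two arcs with Hölder continuous tangents, meeting at interior angle $\pi a$ with $0<a<2$. Then, near $z_0$,
$$|\Phi(z)-\Phi(z_0)|\asymp|z-z_0|^{1/a},\qquad|\Phi'(z)|\asymp|z-z_0|^{1/a-1}.\tag{A.13}$$

#### Step 1: Stable complex stepsizes

Put $\vartheta=1/(16d)$ and
$$\Omega=2\alpha_0\cdot\big\{x+\mathrm iy:\ 0<x<1,\ |y|<x\sqrt{1-x^\vartheta}\tan\psi\big\}.$$
The function $x\sqrt{1-x^\vartheta}$ is concave, so $\Omega$ is convex. It is symmetric about the real axis and contains $(0,\alpha_0]$. Its boundary is smooth except at $0$, where two $C^{1,\vartheta}$ arcs meet at angle $2\psi$.

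On $\Omega$ we have $|\arg z|\le\psi-c(|z|/\alpha_0)^\vartheta$, with $c$ independent of $\alpha_0$. For small $\alpha_0$, therefore,
$$|z|\le\tfrac12,\qquad|\arg z|\le\psi-|z|^\vartheta\qquad(z\in\Omega).$$

The recursion with stepsize $z\in\Omega$ is a real LSA in dimension $2d$, with stepsize $|z|$ and coefficients $(z/|z|)(A,b)$. The eigenvalues of $\hat A=(z/|z|)\bar A$ have real parts at most $-c|z|^\vartheta$. The Schur decomposition gives [17]
$$\|e^{t\hat A}\|\le e^{-c|z|^\vartheta t}\sum_{j<d}\frac{(2t)^j}{j!}.$$
Consequently,
$$\gamma_{\max}\le\int_0^\infty\|e^{t\hat A}\|^2dt\le C|z|^{-(2d-1)\vartheta}\le C|z|^{-1/8}.$$

The condition for (A.12) thus holds throughout $\Omega$ when $\alpha_0$ is small. With $e_t=\theta_t^{(z)}-\theta^*$, we obtain
$$\mathbb E\|e_t\|^2\le C|z|^{-1/8}\exp(-c|z|^{9/8}t)+C|z|^{3/4}\log(1/|z|).\tag{A.14}$$
This also holds for $t<\tau_{|z|}$, because then $|z|t\le C$ and $\|e_t\|\le C$.

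#### Step 2: Separating the bias from the noise

The operator $\mathcal NF=\sum_{j\ge0}(P^jF-\pi F)$ is bounded on bounded measurable matrix-valued functions, and $(I-P)\mathcal NF=F-\pi F$. Consider the equations
$$\bar H=\big(I-z\,\pi[(PK)A]\big)\bar A^{-1},\qquad K=\mathcal N\big[\bar HA+z(PK)A\big].$$
Substituting the first into the second gives $K=K_0+z\mathcal LK$, with $\|K_0\|_\infty\le C$ and $\|\mathcal L\|\le C$. A Neumann series gives a bounded solution that is analytic on a fixed disc $|z|\le r_1$. Decrease $\alpha_0$ so that $\Omega\subset\{|z|\le r_1/e\}$.

The expression $\bar HA+z(PK)A$ has mean $I$ under $\pi$. Hence $H=\bar H+zK$ satisfies
$$(PH)(I+zA)-H=zI,\qquad\|H-\bar A^{-1}\|_\infty\le C|z|.$$
Since $e_{t+1}=(I+zA(x_t))e_t+z\varepsilon(x_t)$, this yields the identity
$$e_t=\frac{H(x_{t+1})e_{t+1}-H(x_t)e_t}z-(PH)(x_t)\varepsilon(x_t)-\big[K(x_{t+1})-(PK)(x_t)\big]e_{t+1}.\tag{A.15}$$
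The last term is a martingale difference, because $e_{t+1}$ is determined by $x_0,\dots,x_t$.

Define
$$\beta(z)=-\pi[(PH)\varepsilon],\qquad\mathcal E(z)=\bar\theta_k^{(z)}-\theta^*-Z_k-\beta(z).$$
The function $\beta$ is analytic and bounded by $C$ on $|z|\le r_1$. Average (A.15) over $k\le t<2k$. The first term telescopes, the second is handled by (A.1), and the third has orthogonal summands. We get
$$\|\mathcal E(z)\|_{L^2}\le\frac{C|z|}{\sqrt k}+C\Big(\frac1{\sqrt k}+\frac1{k|z|}\Big)\sup_{t\ge k}\|e_t\|_{L^2}.\tag{A.16}$$

To control this near zero, put $B_0(z)=\prod_i(\alpha_i-z)/(\alpha_i+z)$. It vanishes at the stepsizes, and $|1-B_0(z)|\le2\min\{1,M|z|\}$ when $\operatorname{Re}z>0$. We claim that
$$\|(1-B_0(z))^2\mathcal E(z)\|_{L^2}\le C|z|^{1/4}k^{-1/2}\qquad(z\in\Omega).\tag{A.17}$$

Suppose first that $|z|\ge k^{-2/3}$. Then $|z|^{9/8}k\ge|z|^{-3/8}$, so (A.14) gives $\|e_t\|_{L^2}\le C|z|^{1/4}$ for $t\ge k$. By (A.16), the left side of (A.17) is at most $C|z|^{1/4}k^{-1/2}(1+M/\sqrt k)$.

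Suppose instead that $|z|<k^{-2/3}$. Then (A.14) and the definition of $\mathcal E$ give $\|\mathcal E(z)\|_{L^2}\le C|z|^{-1/16}$. The left side of (A.17) is at most $CM^2|z|^{31/16}\le CM^2|z|^{1/4}/k$.

Since $k\ge M^4$, both cases give (A.17).

#### Step 3: Two conformal estimates

Put $r=(s/M)^{1/p}$. The hypothesis on $s$ gives $r^{p-1}\le\alpha^{2p}$, and in particular $r\le1/4$. Let
$$E=(1-r)\bar\Omega+r\alpha_0.$$
By convexity, $\operatorname{dist}(E,\partial\Omega)\ge cr$ and $\operatorname{dist}(x,\partial\Omega)\ge cx$ for $0<x\le\alpha_0$.

*Interior estimate.* Let $\Phi$ map $\Omega$ conformally onto the disc, with $\Phi$ real on the real axis and $\Phi(0)=1$. The interior angle at zero is $\pi/p$. Apply (A.13) at every boundary point, and then Koebe's distortion theorem. By compactness, throughout $\Omega$,
$$|1-\Phi(z)|\le C|z|^p,\qquad1-|\Phi(z)|^2\ge c|z|^{p-1}\operatorname{dist}(z,\partial\Omega).$$

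Put $B_i=(\Phi-\Phi(\alpha_i))/(1-\Phi(\alpha_i)\Phi)$ and $B_\Omega=\prod_{i=1}^mB_i$. For $z\in E$,
$$1-|B_i(z)|^2=\frac{(1-|\Phi(z)|^2)(1-\Phi(\alpha_i)^2)}{|1-\Phi(\alpha_i)\Phi(z)|^2}\ge\frac{cr|z|^{p-1}\alpha_i^p}{\max\{\alpha_i,|z|\}^{2p}}.$$
If $|z|\le\alpha_i$, this is at least $cr^p\alpha_i^{-p}$, because $|z|\ge cr$. Otherwise it is at least $cr\alpha_i^p$, which is again at least $cr^p\alpha_i^{-p}$ because $r^{p-1}\le\alpha^{2p}$.

Multiplying over $i$ and using $r^pM=s$ gives, for some $c_1\in(0,1]$,
$$|B_\Omega|\le e^{-c_1s}\quad\text{on }E.\tag{A.18}$$

*Exterior estimate.* Let $\Psi$ map the exterior of $\bar\Omega$ onto the exterior of the disc, fixing infinity. The exterior angle at zero is $\pi/q$. After an inversion, (A.13) gives, on bounded sets,
$$|\Psi'(z)|\le C|z|^{q-1}\le C\operatorname{dist}(z,\Omega)^{q-1}.$$
Integrating from the nearest point of $\bar\Omega$ gives $\log|\Psi(z)|\le C\operatorname{dist}(z,\Omega)^q$.

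The Green function of the exterior of $E$ is $\mathcal G(z)=\log|\Psi((z-r\alpha_0)/(1-r))|$. For $z\in\bar\Omega\setminus E$, the argument of $\Psi$ is within $Cr$ of $\Omega$. Hence
$$\mathcal G\le Cr^q\quad\text{on }\bar\Omega\setminus E.\tag{A.19}$$

Set $n=\lfloor c_2s/r^q\rfloor=\lfloor c_2M^\nu s^{1-\nu}\rfloor$. By (A.19), we may choose $c_2$ so that $n\mathcal G\le c_1s/2$ on $\bar\Omega\setminus E$.

#### Step 4: The weights

For $G$ analytic in $\Omega$, write $\|G\|_\Omega=\sup_{z\in\Omega}|G(z)|/|z|^{1/4}$.

**Lemma A.3.** *If $s\ge C$, there is $h\in\mathbb R^m$ such that $L_hF=F(0)$ for every polynomial $F$ of degree at most $n$, and*
$$|L_hG|\le Cr^{1/4}e^{s/2}\|G\|_\Omega\quad\text{for every analytic }G.$$

*Proof.* Suppose that $F$ has degree at most $n$, that $\|G\|_\Omega\le1$, and that $F=G$ at the stepsizes. Put
$$N=\max_{z\in\bar\Omega}\frac{|F(z)|}{|z+r|^{1/4}}.$$
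The function $(F-G)/(z+r)^{1/4}$ is bounded by $N+1$ on $\Omega$ and vanishes at the stepsizes. By the Schwarz lemma it is bounded by $(N+1)|B_\Omega|$. Thus (A.18) gives
$$|F(z)|\le N_1|z+r|^{1/4}\ \text{ on }E,\qquad N_1=1+(N+1)e^{-c_1s}.$$

The point $z_0=r\alpha_0+(1-r)r\alpha_0$ lies in $E$, at distance at least $cr$ from $\partial E$. Therefore $|z+r|\le C|z-z_0|$ on $\partial E$. Also $|z-z_0|\le2|z+r|$ on $\bar\Omega$.

The function
$$\log|F(z)|-\tfrac14\log|z-z_0|-n\mathcal G(z)$$
is subharmonic outside $E$, tends to $-\infty$ at infinity, and is at most $\log(CN_1)$ on $\partial E$. The maximum principle and the choice of $n$ give
$$N\le Ce^{c_1s/2}\big(1+(N+1)e^{-c_1s}\big).$$
For $s\ge C$, this implies $N\le Ce^{s/2}$. By homogeneity, we have shown that
$$|F(0)|\le Cr^{1/4}e^{s/2}\|G\|_\Omega\quad\text{whenever }F=G\text{ at the stepsizes.}\tag{A.20}$$

Give $y\in\mathbb C^m$ the norm $\inf\{\|G\|_\Omega:G(\alpha_i)=y_i\text{ for all }i\}$. By (A.20), the functional $(F(\alpha_i))_i\mapsto F(0)$ is well defined on the value vectors of polynomials of degree at most $n$. Its norm is at most $Cr^{1/4}e^{s/2}$.

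The Hahn–Banach theorem extends it to $\mathbb C^m$, giving complex weights with both required properties. Since $\Omega$ is symmetric, the conjugate weights have the same properties. So does their real part. ∎

#### Step 5: Completing the proof

The bound in Lemma A.3 extends to functions with values in a Hilbert space, by taking inner products with unit vectors. Since $L_h1=1$,
$$\sum_ih_i\bar\theta_k^{(\alpha_i)}-\theta^*-Z_k=L_h\beta+L_h\big[(1-B_0)^2\mathcal E\big].$$

Let $\beta_n$ be the Taylor polynomial of $\beta$ of degree $n$. We have $L_h\beta_n=\beta(0)=0$, because $\pi\varepsilon=0$. Cauchy's estimates give $\|\beta(z)-\beta_n(z)\|\le C|z|e^{-n}$ on $\Omega$.

Lemma A.3 and (A.17) therefore bound the $L^2$ norm of the right side by
$$Cr^{1/4}e^{s/2}\big(e^{-n}+k^{-1/2}\big).$$
Squaring and substituting the values of $r$ and $n$ proves the theorem. ∎

### A.4 Proof of Corollary 4.3

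Write $\ell=\log k$. Since $(1-\nu)/\nu=4\varphi/(\pi-2\varphi)$, the definitions give
$$M_k^\nu s_k^{1-\nu}=\ell=(M_k^*)^\nu(\log\ell)^{1-\nu},\qquad s_k=\Big(\frac{M_k^*}{M_k}\Big)^{\frac\nu{1-\nu}}\log\ell\le\ell.$$
In each application below, $M$ is at most a power of $\ell$. The conditions $k\ge CM^6$ and $k\ge M^4$ therefore hold for large $k$.

*Part 1.* Apply Theorem 4.1 with $M=M_k$ and $s=c_3s_k$. Choose $c_3\le1/2$ so that
$$\exp(-CM^\nu s^{1-\nu})\ge k^{-1/2}\ge e^s/k.$$
If $c_*$ is small enough, then $\log M\le\nu^{-1}\log\ell\le s\le M$. The theorem gives $k\mathcal R_k\ge ce^{c_3s_k}$, and $s_k\ge\log\ell\to\infty$.

*Part 2.* Here $M_k=M(\mathcal A_k)$ for large $k$. Apply Theorem 4.2 with $s=C_3s_k$, choosing $C_3$ so that $\exp(-cM_k^\nu s^{1-\nu})\le1/k$. This value is admissible because $s\to\infty$ and $s/M_k\to0$. We get $k\mathcal R_k\le Ce^{C_3s_k}$, which together with Part 1 proves the claim.

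*Part 3.* Each stepsize contributes at most $\alpha^{-p}$ to $M(\mathcal A_k)$. For large $k$, we can therefore discard runs until $C_*M_k^*\le M\le2C_*M_k^*$.

Take $s=(4p)^{-1}\log\ell$. For large $k$, this value is admissible and $s/M\le1/\ell$. If $C_*$ is large enough, then $\exp(-cM^\nu s^{1-\nu})\le1/k$. Theorem 4.2 gives
$$k\,\mathbb E\|\hat\theta-\theta^*-Z_k\|^2\le C\ell^{-1/(4p)}\longrightarrow0$$
uniformly over $\mathcal C$. Since $k\,\mathbb E\|Z_k\|^2\to\operatorname{Tr}\Sigma^*\le C$ uniformly, the result follows. ∎
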